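# Optimal Quaternion Labels for Symmetric Objects via a Vector-Valued Gaussian Isoperimetric Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any rule that assigns a correct unit quaternion to every pose of an object must jump somewhere, so a continuous network must fail on some inputs. We determine the least possible amount of jumping, measured as the area of the discontinuity surface weighted by the Euclidean length of the jump. For every finite symmetry group $G$, the minimizers are exactly the rules that pick the correct quaternion nearest to a fixed reference. If $c_G$ is the minimum, then the best $L$-Lipschitz estimator with outputs in $\mathbb R^4$ is inexact on a fraction $(c_G+o(1))/L$ of poses as $L\to\infty$. These results follow from a sharp isoperimetric inequality for vector-valued maps on Gaussian space. It implies that every power diagram minimizes Gaussian perimeter among partitions with the same masses, when each interface is weighted by the distance between its two sites. The case of a regular simplex is the Gaussian multi-bubble inequality of Milman and Neeman, which we obtain without any regularity theory for minimal clusters.

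Additional Key Words and Phrases: rotation, symmetry, fundamental domain, Gaussian isoperimetry, optimal transport

## 1 INTRODUCTION

A pose of a symmetric object has several correct quaternions. One can train a rotation estimator by designating one of them as the ground truth, or one can accept them all and let the network decide. Xiang [2021] argued for the second strategy, and proved that even with this freedom a single continuous network has a large worst-case error. Four networks and a selector remove the error, but the selected output still has to jump.

These topological results do not say how often a network must fail or how much an ensemble must jump. Nor do they say whether a freely chosen ground truth is any better than the usual one. These are isoperimetric questions. Choosing one quaternion for each pose amounts to choosing a fundamental domain in the 3-sphere, and the jumps occur on its boundary. For icosahedral symmetry the usual choice tiles the sphere with 120 dodecahedra, and it has to be compared with domains of arbitrary shape and topology.

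We solve this problem when each wall is charged by the length of the jump across it. This is also the weight that governs the failures of a Lipschitz network. In this paper, we

- Identify all quaternion labellings of least total jump, for every finite symmetry group (Theorem 1);
- Find the leading term of the least failure probability of $L$-Lipschitz estimators with outputs in $\mathbb R^4$. This holds for every group at zero tolerance, and for $C_n$, $D_2$, $T$ and $I$ at every tolerance below half the distance between correct answers (Theorem 2);
- Prove that $\mathbb E\langle u(X),Z\rangle\le\mathbb E\|Du(X)\|_*$ for every Lipschitz map $u$ and every coupling of standard Gaussian vectors $X$ and $Z$, where $\|\cdot\|_*$ is the sum of the singular values (Theorem 3);
- Solve the Gaussian minimal partition problem for any number of regions with any masses, whenever the surface tensions are distances between points of $\mathbb R^k$ and the ambient dimension is at least $k$ (Theorem 4).

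## 2 RELATED WORKS

### 2.1 Symmetry and Discontinuity in Rotation Estimation

[Zhou et al. 2019] studied the continuity of rotation representations. [Pitteri et al. 2019] normalized the poses of symmetric objects toward the identity and handled the resulting jumps with several regressors. [Xiang 2021] gave worst-case error bounds and introduced self-selecting ensembles. Another approach is to design a representation for each symmetry, as in [Kriegler et al. 2026]. We keep the quaternion output and optimize over all labellings.

### 2.2 Minimal Partitions

[Choe 1989] studied the existence and regularity of least-area fundamental domains. Paired calibrations [Brakke 1991; Lawlor and Morgan 1994] show that certain polyhedral cones minimize weighted area against competitors with the same boundary values. Our competitors have no prescribed boundary values.

The Gaussian problem with two regions was solved in [Sudakov and Tsirelson 1974; Borell 1975]. The closest earlier result to ours is [Milman and Neeman 2022]. For equal surface tensions and at most $d+1$ regions in $\mathbb R^d$, they proved that the minimizers are the Voronoi partitions of equidistant points. [Milman and Xu 2025] proved the stability of flat and related partitions, which is close in spirit to our Lemma 6. We recover the inequality of Milman and Neeman, but do not reprove their uniqueness statement. We know of no earlier proof of Theorems 1, 3, 4 or 7 in the present generality.

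### 2.3 Sources of the Techniques

Semigroup and martingale proofs of scalar Gaussian isoperimetry appear in [Bakry and Ledoux 1996; Barthe and Maurey 2000]. Our martingale follows the scheme of [Eldan 2015]. Lemma 5 is standard semi-discrete optimal transport [Aurenhammer et al. 1998; Kitagawa et al. 2019]. Lemma 6 uses the $L^2$ method of [Hörmander 1965], and the lower bound in appendix B follows the pattern of [Baldo 1990].

## 3 MOTIVATING EXAMPLE: 2D ROTATION ESTIMATION

Let $f:\mathbb R/2\pi\mathbb Z\to\mathbb R$ be an $L$-Lipschitz angle estimator that is wrong on a fraction $P$ of its inputs. Almost everywhere on the correct set, $f'=1$. Elsewhere $f'\ge-L$. Since $f'$ has mean zero, $P\ge1/(L+1)$, and a sawtooth attains this. The failures fill a layer around a cut, and the width of the layer is about the length of the jump divided by $L$.

In 3D the cut is a surface, and the failures fill a volume of about

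$$\frac1L\sum_{\text{walls}}(\text{length of jump})\times(\text{area}).$$

Without symmetry, the cut separates $S^3$ into two halves, so the spherical isoperimetric inequality says that an equator is best. With symmetry there are many regions, and they cannot all be round. Applying that inequality to each region separately no longer gives the answer. We will instead treat all regions at once, as the level sets of one vector-valued map.

## 4 THEORETICAL RESULTS

We first state the results about rotations and the Gaussian inequalities behind them. The main step of the proof is that an optimal transport value is concave in a covariance matrix (section 4.3). A martingale then turns this concavity into an isoperimetric inequality (section 4.4).

### 4.1 Optimal Labellings

Identify the quaternions with $\mathbb R^4$, and let $\sigma$ be the uniform probability measure on $S^3=\mathrm{Sp}(1)$. Let $G\subset\mathrm{SO}(3)$ be a finite group, possibly trivial, and let $\Gamma\subset S^3$ be its preimage. A pose is a coset $q\Gamma$, and its elements are the correct outputs.

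A *labelling* is a measurable map $s:S^3\to S^3$ with $s(qg)=s(q)\in q\Gamma$ for all $g\in\Gamma$. Its regions

$$E_g=\{q:s(q)=q\bar g\}=E_1g$$

partition $S^3$ into sets of equal volume. Between $E_g$ and $E_h$ the output jumps by $|g-h|$. The *total jump* is

$$J(s)=\frac1{2\pi^2}\sum_{\{g,h\}}|g-h|\ \operatorname{area}(\partial^*E_g\cap\partial^*E_h),\tag{1}$$

where $\partial^*$ is the reduced boundary (appendix A). We set $J(s)=\infty$ if $E_1$ has infinite perimeter. For $a\in S^3$, let $s_a$ be the labelling that picks the element of $q\Gamma$ nearest to $a$. Its regions are the Voronoi cells of $a\Gamma$.

**Theorem 1.** *For every finite $G$ and every labelling $s$,*

$$J(s)\ \ge\ c_G:=3\int_{S^3}\max_{g\in\Gamma}\langle q,g\rangle\,d\sigma(q).$$

*Equality holds if and only if $s=s_a$ almost everywhere for some $a\in S^3$.*

The output of an exact self-selecting quaternion ensemble is a labelling, so the bound applies to such ensembles of any size.

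For a single network, consider maps $f:S^3\to\mathbb R^4$ with $f(qg)=f(q)$ that are $L$-Lipschitz for the geodesic distance on $S^3$. Here $f$ is the raw output as a function of the pose. Let $P_G(L,\varepsilon)$ be the infimum over such $f$ of

$$\sigma\{q:\operatorname{dist}(f(q),q\Gamma)>\varepsilon\}.$$

Let $\ell_G$ be the least Euclidean distance between two elements of $\Gamma$. Let $a_G$ be the total area of the Voronoi walls of $\Gamma$, divided by $2\pi^2$.

**Theorem 2.** *For every finite $G$ and $0\le\varepsilon<\ell_G/2$,*

$$\Big(1-\frac{2\varepsilon}{\ell_G}\Big)c_G\le\liminf_{L\to\infty}LP_G(L,\varepsilon)\le\limsup_{L\to\infty}LP_G(L,\varepsilon)\le c_G-2\varepsilon a_G .$$

*The two bounds agree if $\varepsilon=0$, or if $G$ is $C_n$, $D_2$, $T$ or $I$.*

Theorem 1 is proved in section 4.5, and Theorem 2 in appendix B.

### 4.2 A Vector-Valued Isoperimetric Inequality

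We write $\gamma$ for the standard Gaussian measure, and for its density, in any dimension. For a square-integrable random vector $U$ in $\mathbb R^k$, define the *maximal correlation*

$$F(U)=\sup\mathbb E\langle U,Z\rangle,$$

where the supremum is over all couplings of the law of $U$ with $Z\sim\gamma$. It is translation invariant and positively homogeneous. By the Cauchy–Schwarz inequality,

$$|F(U)-F(U')|\le\sqrt k\,\|U-U'\|_{L^2}.\tag{2}$$

**Theorem 3.** *If $u:\mathbb R^d\to\mathbb R^k$ is Lipschitz and $X\sim\gamma$, then*

$$F(u(X))\le\mathbb E\|Du(X)\|_* .$$

Equality holds when $u$ is the gradient of a convex function, because then $\mathbb E\langle u(X),X\rangle=\mathbb E\operatorname{tr}Du(X)=\mathbb E\|Du(X)\|_*$.

Now fix distinct *sites* $v_1,\dots,v_m\in\mathbb R^k$, and put $w_{ij}=|v_i-v_j|$. For a partition $E$ of $\mathbb R^d$ into $m$ sets of locally finite perimeter, let

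$$\operatorname{Per}(E)=\sum_{i<j}w_{ij}\int_{\partial^*E_i\cap\partial^*E_j}\gamma\,d\mathcal H^{d-1}.$$

For $\theta\in\mathbb R^m$, the *power diagram* $C(\theta)$ assigns each $z\in\mathbb R^k$ to an index that maximizes $\langle v_i,z\rangle+\theta_i$.

**Theorem 4.** *For every dimension $d$, if $\gamma(E_i)=\gamma(C_i(\theta))$ for all $i$, then $\operatorname{Per}(E)\ge\operatorname{Per}(C(\theta))$.*

Every positive probability vector is the mass vector of some $C(\theta)$ (appendix A). So for $d\ge k$, the partitions $C(\theta)\times\mathbb R^{d-k}$ solve the weighted problem for all masses.

### 4.3 Concavity in the Covariance

Let $V$ be the matrix with rows $v_i$, and let $K=VV^T$. If $I$ is a random index with law $p$, then $F(v_I)$ is the supremum of $\mathbb EY_I$ over couplings of $I$ with $Y\sim N(0,K)$. We therefore write it as $F(p,K)$. It is homogeneous of degree $1/2$ in $K$. Applying (2) with $V=K^{1/2}$ shows that it is continuous on the positive semidefinite cone.

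Let $\Phi_K(\theta)=\mathbb E\max_i(Y_i+\theta_i)$. Since $Y_I\le\max_i(Y_i+\theta_i)-\theta_I$,

$$F(p,K)\le\Phi_K(\theta)-\langle p,\theta\rangle,\tag{3}$$

with equality when the cells of $C(\theta)$ have masses $p$. Let $A_{ij}$ be the Gaussian area of the wall between cells $i$ and $j$. The following facts are proved in appendix A.

**Lemma 5.** *Suppose that no three sites are collinear. Then $\Phi_K$ is $C^2$. Its Hessian $\Lambda$ is bounded and satisfies*

$$x^T\Lambda x=\sum_{i<j}\frac{A_{ij}}{w_{ij}}(x_i-x_j)^2 .$$

*Each positive probability vector $p$ determines $\theta$ up to an additive constant, and at this $\theta$ the kernel of $\Lambda$ consists of the constant vectors. The function $F(\cdot,K)$ is $C^2$ on the open simplex, with Hessian $-\Lambda^+$, where $\Lambda^+$ is the pseudoinverse.*

When $K$ changes, the old coupling can be improved by moving mass along a field that preserves $\gamma$. The next lemma limits this improvement.

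Let $\delta_kf=z_kf-\partial_kf$ be the adjoint of $\partial_k$ in $L^2(\gamma)$. For an antisymmetric matrix field $B$, put $(\delta B)_i=\delta_kB_{ik}$. Repeated indices are summed.

**Lemma 6.** *Let $\varphi:\mathbb R^m\to\mathbb R$ be convex and Lipschitz, with Hessian measure $S$. For every symmetric matrix $H$ and every smooth, compactly supported, antisymmetric field $B$,*

$$2\int\langle SHz,\delta B\rangle\gamma-\int\langle S\,\delta B,\delta B\rangle\gamma\ \le\ \int\operatorname{tr}(SH^2)\,\gamma.\tag{4}$$

*Proof.* Each term is the pairing of $\varphi$ with a fixed Schwartz function. We may therefore mollify $\varphi$, add $\eta|z|^2/2$ with $\eta>0$, and pass to the limit afterwards. So assume that $S$ is smooth and bounded, with all eigenvalues at least $\eta$. Write $\mathbb E$ for integration against $\gamma$, and put $\langle B,B'\rangle_S=\mathbb E\,S_{ij}B_{ik}B'_{jk}$.

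*Step 1: two identities.* The tensor $\partial_kS_{ij}$ is fully symmetric, so its contraction with any antisymmetric pair of indices vanishes. One integration by parts gives

$$\mathbb E\langle SHz,\delta B\rangle=\langle B,H\rangle_S.\tag{5}$$

We also have $\partial_k\delta_lB_{jl}=B_{jk}+\delta_l\partial_kB_{jl}$. Two integrations by parts then give

$$\mathbb E\langle S\,\delta B,\delta B\rangle=\mathbb E\,S_{ij}B_{ik}\,\partial_k\delta_lB_{jl}=\|B\|_S^2+\mathbb ER,\tag{6}$$

where $R=S_{ij}\,\partial_lB_{ik}\,\partial_kB_{jl}$.

*Step 2: a pointwise bound on $R$.* Consider the antisymmetric field $\Omega=SB+BS$ and its exterior derivative

$$(d\Omega)_{ikl}=\partial_l\Omega_{ik}+\partial_i\Omega_{kl}+\partial_k\Omega_{li}.$$

The third derivatives of $\varphi$ enter $\partial_l\Omega_{ik}$ through $\varphi_{ijl}B_{jk}-\varphi_{kjl}B_{ji}$, and these terms cancel in the cyclic sum.

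At a given point, choose orthonormal coordinates in which $S=\operatorname{diag}(s_i)$. The terms of $R$ with $k=l$ are nonnegative, and those with $k=i$ or $l=i$ vanish. Group the remaining terms by their set of three indices. For the set $\{1,2,3\}$, put

$$a=\partial_3B_{12},\qquad b=\partial_1B_{23},\qquad c=\partial_2B_{31}.$$

This set contributes $r=-2(s_1ac+s_2ab+s_3bc)$ to $R$, and

$$\lambda:=(d\Omega)_{123}=(s_1+s_2)a+(s_2+s_3)b+(s_3+s_1)c .$$

Put $y=s_1a+s_3b$. Eliminating $c$ gives the identity

$$\tfrac12(s_1+s_3)\,r=y^2-\lambda y+s_2(s_1a^2+s_3b^2).$$

The right side is at least $-\lambda^2/4$, so $r\ge-\lambda^2/(4\eta)$. Summing over all index sets and using (6), we obtain

$$\|B\|_S^2\le\mathbb E\langle S\,\delta B,\delta B\rangle+\frac1{4\eta}\,\mathbb E\sum_{i<k<l}(d\Omega)_{ikl}^2.\tag{7}$$

*Step 3: extension to $L^2$ fields.* Both (5) and (7) hold for every antisymmetric $B\in L^2(\gamma)$ whose distributional $\delta B$ and $d\Omega$ lie in $L^2(\gamma)$. To see this, multiply $B$ by a cutoff $\zeta(z/n)$. Both operators have bounded principal coefficients, so the commutator errors are $O(1/n)$ in $L^2(\gamma)$. Then mollify. For a first-order operator with smooth coefficients, the mollifications of a compactly supported field in its $L^2$ domain converge in the graph norm [Friedrichs 1944].

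*Step 4: choice of potential.* Given $B$ as in the lemma, let $B'$ be the field of least $S$-norm among antisymmetric $L^2(\gamma)$ fields with $\delta B'=\delta B$. It exists because these fields form a closed affine subspace.

For any smooth, compactly supported, alternating tensor $Q_{ikl}$, the antisymmetric field $\delta_lQ_{ikl}$ lies in the kernel of $\delta$, since the operators $\delta_l$ commute. So $B'$ is $S$-orthogonal to it. With $\Omega'=SB'+B'S$, this says

$$\int\Omega'_{ik}\,\partial_l(\gamma Q_{ikl})\,dz=0,$$

that is, $d\Omega'=0$. Now apply (5) and (7) to $B'$. The left side of (4) is at most

$$2\langle B',H\rangle_S-\|B'\|_S^2\le\|H\|_S^2=\mathbb E\operatorname{tr}(SH^2).\qquad\square$$

**Theorem 7.** *For each positive probability vector $p$, the function $K\mapsto F(p,K)$ is concave on the positive semidefinite cone.*

*Proof.* By continuity we may restrict to positive definite $K$. Take $V=K^{1/2}$, so that the sites form a basis of $\mathbb R^m$. Choose $\theta$ with cell masses $p$, and let $\varphi(z)=\max_i(\langle v_i,z\rangle+\theta_i)$. Its Hessian $S$ is supported on the walls. On the wall $ij$, with unit normal $n$, it has surface density $w_{ij}nn^T$.

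Every line through $K$ can be written as $K_t=V(\mathrm{Id}+2tH)V^T$ with $H$ symmetric. For any $\beta\in\mathbb R^m$, inequality (3) at $\theta-tV\beta$ gives

$$F(p,K_t)\le\Psi(t):=\mathbb E\,\varphi\big((\mathrm{Id}+2tH)^{1/2}Z-t\beta\big)-\langle p,\theta-tV\beta\rangle,$$

with equality at $t=0$. The function $\Psi$ is smooth near $0$, and

$$\Psi''(0)=\int\langle S(Hz-\beta),Hz-\beta\rangle\gamma-\int\operatorname{tr}(SH^2)\,\gamma.\tag{8}$$

For smooth $\varphi$ this is the chain rule followed by Gaussian integration by parts. It extends to our $\varphi$ because both sides pair $\varphi$ with a Schwartz function.

We choose $\beta$ by orthogonal projection. Work in the Hilbert space of vector fields with squared norm $\int\langle S\xi,\xi\rangle\gamma$, modulo fields of norm zero. Let $N$ be the closure of the fields $\delta B$, with $B$ as in Lemma 6. Write $Hz=\xi+\xi'$ with $\xi\in N$ and $\xi'\perp N$.

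Since $\gamma\,(\delta B)_i=-\partial_k(\gamma B_{ik})$, orthogonality says that the vector measure $S\xi'$ is curl-free. It is therefore the gradient of a function $\chi$ of locally bounded variation. This gradient is supported on the walls, so $\chi$ is constant on each cell. The sites form a basis, so there is a $\beta$ for which these constants are $\langle v_i,\beta\rangle$. Then $\chi=\langle\nabla\varphi,\beta\rangle$ almost everywhere, and $S\xi'=S\beta$.

Thus $Hz-\beta=\xi$ in the Hilbert space. By Lemma 6,

$$\|Hz-\beta\|^2=\sup_B\big(2\langle Hz,\delta B\rangle-\|\delta B\|^2\big)\le\int\operatorname{tr}(SH^2)\,\gamma .$$

So $\Psi''(0)\le0$ by (8).

Along any segment of positive definite matrices, the continuous function $F(p,\cdot)$ is therefore touched from above at every point by a smooth function with nonpositive second derivative there. Such a function is concave. □

### 4.4 From Concavity to Isoperimetry

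A concave function lies below its tangent planes. For $F$, this bounds the first moments of the regions of an arbitrary partition.

**Lemma 8.** *Suppose that no three sites are collinear, and let $\Lambda$ correspond to a positive probability vector $p$. Take any coupling of $I\sim p$ with a standard Gaussian $X\in\mathbb R^d$. Let $M$ be the matrix with rows $\mathbb E[X\mathbf 1_{I=i}]$. Then*

$$\operatorname{tr}(M^T\Lambda^+M)\le F(p,K).$$

*If equality holds, then $\mathbb E\langle v'_I,X\rangle=F(v'_I)$, where the $v'_i$ are the rows of $\Lambda^+M$.*

*Proof.* Let $K'$ be positive semidefinite and $Y'\sim N(0,K')$. Then $\Phi_{K+tK'}(\theta)=\mathbb E\,\Phi_K(\theta+\sqrt t\,Y')$. By (3) and Lemma 5, as $t\downarrow0$,

$$F(p,K+tK')\le F(p,K)+\tfrac t2\operatorname{tr}(\Lambda K')+o(t).$$

By Theorem 7 and homogeneity,

$$F(p,K+tK')\ge\frac{F(p,K)+tF(p,K')}{\sqrt{1+t}}.$$

Comparing the terms of order $t$ gives

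$$F(p,K')\le\tfrac12F(p,K)+\tfrac12\operatorname{tr}(\Lambda K').$$

Take $K'$ to be the Gram matrix of the $v_i'$, and put $\mu=\operatorname{tr}(M^T\Lambda^+M)$. Then $\mu=\mathbb E\langle v'_I,X\rangle=\operatorname{tr}(\Lambda K')$. Hence

$$\mu\le F(p,K')\le\tfrac12F(p,K)+\tfrac12\mu,$$

which gives both claims. □

We now reveal the Gaussian input gradually. At the start, the maximal correlation depends on the whole law of $u$. At the end, after rescaling, it depends only on $Du$ at one point. Lemma 8 shows that its rescaled expectation never decreases along the way.

*Proof of Theorem 3.* Adding a zero coordinate changes neither side, so assume $k\ge2$.

First let $u$ be a measurable map with finitely many values $v_i$, each taken with positive probability and no three collinear. Let $W_t$ be a Brownian motion in $\mathbb R^d$ starting at $0$, and let $Y\sim\gamma$ be independent of it. For $t<1$, put

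$$U_{t,x}=u(x+\sqrt{1-t}\,Y).$$

Let $p(t,x)$ be its law, and let $M(t,x)$ have rows $\mathbb E[Y\mathbf 1_{U_{t,x}=v_i}]$. Both are smooth in $(t,x)$, and $p(t,x)$ is positive. The process $p_t=p(t,W_t)$ is a martingale with

$$dp_t=(1-t)^{-1/2}M(t,W_t)\,dW_t.$$

Define $\Delta(t,x)=F(p,K)-\operatorname{tr}(M^T\Lambda^+M)$, with $p$, $M$ and $\Lambda$ evaluated at $(t,x)$. This function is continuous, and it is nonnegative by Lemma 8. Itô's formula and Lemma 5 give, for $\tau<1$,

$$\frac{\mathbb EF(p_\tau,K)}{\sqrt{1-\tau}}=F(p_0,K)+\mathbb E\int_0^\tau\frac{\Delta(t,W_t)}{2(1-t)^{3/2}}\,dt.\tag{9}$$

To justify taking expectations, stop $W$ on leaving a ball and let the radius grow. Bounded convergence applies on the left and monotone convergence on the right.

Write $\rho_\tau$ for the density of $W_\tau$. It follows that

$$F(u(X))\le\int\frac{F(U_{\tau,x})}{\sqrt{1-\tau}}\,\rho_\tau(x)\,dx.\tag{10}$$

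Maps of the above kind are dense in $L^2(\gamma)$, so (2) extends (10) to all $u\in L^2(\gamma)$.

Now let $u$ be Lipschitz. The quotient in (10) equals $F\big((U_{\tau,x}-u(x))/\sqrt{1-\tau}\big)$ and is uniformly bounded. As $\tau\to1$, it tends to $F(Du(x)Y)$ at every point where $u$ is differentiable. The singular value decomposition and the Cauchy–Schwarz inequality give $F(Du(x)Y)\le\|Du(x)\|_*$. Dominated convergence finishes the proof. □

*Proof of Theorem 4.* Assume $\operatorname{Per}(E)<\infty$, and let $u=\sum_iv_i\mathbf 1_{E_i}$. Its derivative $Du$ is a measure on the interfaces. Its surface density has rank one and nuclear norm $w_{ij}$.

For $0<r<1$, the map $u_r(x)=\mathbb E\,u(rx+\sqrt{1-r^2}\,Y)$ is Lipschitz, and

$$Du_r(x)=r\int\rho_{1-r^2}(y-rx)\,Du(dy).$$

Since $\int\rho_{1-r^2}(y-rx)\gamma(x)\,dx=\gamma(y)$, we get $\mathbb E\|Du_r(X)\|_*\le\operatorname{Per}(E)$. Apply Theorem 3 and let $r\to1$, using (2). This gives

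$$F(u(X))\le\operatorname{Per}(E).\tag{11}$$

If $I(z)$ is the index of the cell of $C(\theta)$ containing $z$, then $v_{I(Z)}$ has the same law as $u(X)$. The wall $ij$ is perpendicular to $v_i-v_j$, so the divergence theorem gives

$$\operatorname{Per}(C(\theta))=\mathbb E\langle v_{I(Z)},Z\rangle\le F(u(X)).\tag{12}$$

Combining (11) and (12) proves the theorem. □

### 4.5 Return to Rotations

*Proof of Theorem 1.* The spherical gradient of $q\mapsto\langle q,g\rangle$ has divergence $-3\langle q,g\rangle$. Integrating this over the Voronoi cell of $g$ and summing over $g$ gives $J(s_1)=c_G$. Left multiplication is an isometry, so $J(s_a)=c_G$ for all $a$.

Given a labelling with $J(s)<\infty$, extend its regions to cones in $\mathbb R^4$, and take the elements of $\Gamma$ as sites. In polar coordinates, $\operatorname{Per}(E)$ is an absolute constant times $J(s)$. The cones have equal masses, as do the Voronoi cones $C(0)$. Theorem 4 gives $J(s)\ge J(s_1)$.

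Suppose that equality holds, and let $u=\sum_gg\mathbf 1_{E_g}$. Then $F(u(X))=\operatorname{Per}(E)$ by (11) and (12). Applying (11) to the translated and rescaled partition gives

$$F(U_{\tau,x})\le\sqrt{1-\tau}\int\rho_{1-\tau}(y-x)\,|Du|(dy).$$

Averaging over $x$ shows that the left side of (9) is at most $\operatorname{Per}(E)$. No three points of a sphere are collinear, so (9) applies, and its integral term must vanish. By continuity, $\Delta(0,0)=0$.

We are thus in the equality case of Lemma 8. Since $E_{gh}=E_gh$, the rows of $M$ satisfy $M_{gh}=M_gh$. The matrix $\Lambda$ is unchanged when both of its indices are multiplied on the right by $h$. So the rows of $\Lambda^+M$ have the form $ag$ for a single quaternion $a$. This $a$ is nonzero because $F(u(X))>0$.

The Voronoi cones of $a\Gamma$ have equal masses, so Lemma 8 and (3) give

$$\mathbb E\langle a\,u(X),X\rangle=\mathbb E\max_g\langle ag,X\rangle .$$

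Hence $u(x)$ attains this maximum almost everywhere, which means that $s=s_{a/|a|}$ almost everywhere. □

## 5 WORKED CASES

Table 1 evaluates $c_G$ from (1), using the angle excess formula for the area of each wall. For example, with icosahedral symmetry there are 720 pentagons, each of area $5\arccos(-\frac13)-3\pi$.

Table 1. The least total jump. Decimals are rounded.

| $G$ | Walls in $S^3$ | Jump length | $c_G$ |
|---|---|---|---|
| $C_n$ | $2n$ hemispheres | $2\sin\frac{\pi}{2n}$ | $\frac{4n}{\pi}\sin\frac{\pi}{2n}$ |
| $D_2$ | 24 squares | $\sqrt2$ | 2.34 |
| $T$ | 96 triangles | $1$ | 2.68 |
| $O$ | 144 octagons, 192 triangles | $2\sin\frac\pi8$, $1$ | 2.80 |
| $I$ | 720 pentagons | $\frac{\sqrt5-1}2$ | 2.89 |

The inequality in Theorem 1 used only that the regions have equal volumes. When all the weights that occur are equal, it is a statement about ordinary area.

**Corollary 9.** *Consider the tessellation of $S^3$ given by the hypercube, the 24-cell or the 120-cell. Take any partition of $S^3$ into sets of equal volume and finite perimeter, indexed by the cells of this tessellation. Suppose that two sets share an interface of positive area only if the corresponding cells do. Then the partition has at least as much interface area as the tessellation.*

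No symmetry of the competing partition is assumed.

## 6 DISCUSSIONS

For the failure probability at zero tolerance, allowing a network to choose its own labelling gains nothing to leading order. The estimator constructed in appendix B is asymptotically optimal, and it is a smoothing of the nearest-to-identity rule. This is a statement about the functions a network can represent. It does not say which training procedure finds them.

Three questions remain open here:

- We have not found the optimal constants for other output representations, such as rotation matrices.
- For $O$ and for $D_n$ with $n\ge3$, the bounds in Theorem 2 differ at positive tolerance.
- We have not solved the unweighted least-area problem without the adjacency condition of Corollary 9.

## 7 CONCLUSION

For every finite symmetry, the nearest-to-reference rules are the only quaternion labellings of least total jump. That minimum is also the leading coefficient in the least probability that a Lipschitz estimator with outputs in $\mathbb R^4$ is inexact. Both facts come from the concavity of Gaussian maximal correlation in the covariance, which also yields a sharp isoperimetric inequality for Lipschitz maps between Euclidean spaces of any dimensions.

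## REFERENCES

F. Aurenhammer, F. Hoffmann, and B. Aronov. 1998. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20.

D. Bakry and M. Ledoux. 1996. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.

S. Baldo. 1990. Minimal interface criterion for phase transitions in mixtures of Cahn–Hilliard fluids. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7.

F. Barthe and B. Maurey. 2000. Some remarks on isoperimetry of Gaussian type. *Ann. Inst. H. Poincaré Probab. Statist.* 36.

C. Borell. 1975. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.

K. Brakke. 1991. Minimal cones on hypercubes. *J. Geom. Anal.* 1.

J. Choe. 1989. On the existence and regularity of fundamental domains with least boundary area. *J. Differential Geom.* 29.

R. Eldan. 2015. A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.* 201.

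K. O. Friedrichs. 1944. The identity of weak and strong extensions of differential operators. *Trans. Amer. Math. Soc.* 55.

L. Hörmander. 1965. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.* 113.

J. Kitagawa, Q. Mérigot, and B. Thibert. 2019. Convergence of a Newton algorithm for semi-discrete optimal transport. *J. Eur. Math. Soc.* 21.

A. Kriegler, C. Beleznai, and M. Gelautz. 2026. Towards symmetry-sensitive pose estimation: a rotation representation for symmetric object classes. arXiv:2604.18208.

G. Lawlor and F. Morgan. 1994. Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms. *Pacific J. Math.* 166.

F. Maggi. 2012. *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press.

E. Milman and J. Neeman. 2022. The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.* 195.

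E. Milman and B. Xu. 2025. Standard bubbles (and other Möbius-flat partitions) on model spaces are stable. Preprint.

G. Pitteri, M. Ramamonjisoa, S. Ilic, and V. Lepetit. 2019. On object symmetries and 6D pose estimation from images. In *3DV*.

V. N. Sudakov and B. S. Tsirelson. 1974. Extremal properties of half-spaces for spherically invariant measures. *Zap. Nauchn. Sem. LOMI* 41.

S. Xiang. 2021. Eliminating topological errors in neural network rotation estimation using self-selecting ensembles. *ACM Trans. Graph.* 40, 4, Article 167.

Y. Zhou, C. Barnes, J. Lu, J. Yang, and H. Li. 2019. On the continuity of rotation representations in neural networks. In *CVPR*.

## A MATHEMATICS REVIEW

### A.1 Partitions of Finite Perimeter

We use the following structure theorem [Maggi 2012, Part IV]. In a finite partition into sets of locally finite perimeter, $\mathcal H^{d-1}$-almost every point of a reduced boundary $\partial^*E_i$ lies on exactly one other reduced boundary. For $u=\sum_iv_i\mathbf 1_{E_i}$,

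$$Du=\sum_{i<j}(v_j-v_i)\,n_{ij}^T\ \mathcal H^{d-1}\big|_{\partial^*E_i\cap\partial^*E_j},$$

where $n_{ij}$ is the unit normal pointing from $E_i$ into $E_j$. For piecewise smooth regions, these sets are the ordinary walls.

### A.2 Power Diagrams

*Proof of Lemma 5.* Ties have probability zero, so $\partial_i\Phi_K=\gamma(C_i(\theta))$. The cell $C_i(\theta)$ is defined by the inequalities $\langle v_j-v_i,z\rangle\le\theta_i-\theta_j$, whose normals are pairwise nonparallel. The Gaussian areas of its facets therefore depend continuously on $\theta$, and

$$\partial_j\gamma(C_i)=-A_{ij}/w_{ij}\qquad(j\ne i).$$

The masses are unchanged when a constant is added to $\theta$, which determines the diagonal entries of $\Lambda$. Each $A_{ij}$ is at most $(2\pi)^{-1/2}$, so $\Lambda$ is bounded.

For positive $p$ and any distinct sites,

$$\Phi_K(\theta)-\langle p,\theta\rangle\ge\max_i\theta_i-\langle p,\theta\rangle,$$

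and the right side is coercive modulo constants. So a minimizer exists, and its cells have masses $p$.

The adjacency graph of these cells is connected, so the kernel of $\Lambda$ consists of the constants. By convexity the minimizer is unique modulo constants, and by the inverse function theorem it is a $C^1$ function of $p$. Equality in (3) now shows that along the simplex $F$ has gradient $-\theta$ and Hessian $-\Lambda^+$. □

## B THE LEAST FAILURE PROBABILITY

*Proof of Theorem 2.* Projecting $f$ onto the unit ball increases neither its error nor its Lipschitz constant, so assume $|f|\le1$. The substitution

$$u(q)=\overline{f(q)}\,q,\qquad f(q)=q\,\overline{u(q)}$$

matches estimators with maps satisfying $u(qg)=u(q)g$. It changes the Lipschitz constant by at most $1$, and the error at $q$ becomes $\operatorname{dist}(u(q),\Gamma)$.

*Lower bound.* Let $\kappa=1-2\varepsilon/\ell_G$. For distinct $g,h\in\Gamma$ we have $\kappa|g-h|\le|g-h|-2\varepsilon$. By Kirszbraun's extension theorem, there is a 1-Lipschitz map $\chi:\mathbb R^4\to\mathbb R^4$ that equals $\kappa g$ on the closed $\varepsilon$-ball around each $g$.

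Take estimators with Lipschitz bounds $L_n\to\infty$ and failure sets $N_n$. We may assume that $L_n\sigma(N_n)$ has a finite limit. A Lipschitz map has zero derivative almost everywhere on each of its level sets. So for every unit vector $e$,

$$|\nabla\langle e,\chi\circ u_n\rangle|\le(L_n+1)\mathbf 1_{N_n}\quad\text{almost everywhere}.$$

By compactness in $BV$, a subsequence of $\chi\circ u_n$ converges in $L^1$. Since $\sigma(N_n)\to0$, the limit is $\kappa u$, where $u$ takes values in $\Gamma$ and $u(qg)=u(q)g$. Thus $s(q)=q\,\overline{u(q)}$ is a labelling with finite total jump.

Along a further subsequence, the measures $(L_n+1)\mathbf 1_{N_n}\sigma$ converge weakly to a measure $\nu$. By lower semicontinuity,

$$\nu\ge\frac{\kappa}{2\pi^2}\,|D\langle e,u\rangle|\quad\text{for every unit vector }e.$$

On the interface between $E_g$ and $E_h$, choose $e$ parallel to $g-h$. Summing over the interfaces and applying Theorem 1 gives

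$$\lim L_n\sigma(N_n)=\nu(S^3)\ge\kappa J(s)\ge\kappa c_G .$$

*Upper bound.* Let $\Pi$ be the nearest-point projection onto the convex hull of $\Gamma$. Put $t=L-1$ and $u(q)=\Pi(tq)$. This map is $t$-Lipschitz and satisfies $u(qg)=u(q)g$, so it defines an $L$-Lipschitz estimator. There are three cases, according to the face of the hull whose relative interior contains $u(q)$.

Case 1: a vertex. The error is zero.

Case 2: an edge $[g,h]$. Then $q$ lies within $1/t$ of the normal cone of that edge, which is the cone over the Voronoi wall between $g$ and $h$. Put $e=(g-h)/|g-h|$, so that $\langle tq,e\rangle=\langle u(q),e\rangle$. A failure requires

$$t\,|\langle q,e\rangle|<\tfrac12|g-h|-\varepsilon .$$

These inputs have volume at most $(|g-h|-2\varepsilon)\cdot\operatorname{area}(\text{wall})/t+O(t^{-2})$.

Case 3: a face of dimension at least two. Then $q$ lies within $1/t$ of one of finitely many linear subspaces of dimension at most two. These inputs have volume $O(t^{-2})$.

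Summing over the edges gives

$$P_G(L,\varepsilon)\le\frac{c_G-2\varepsilon a_G}{L}+O(L^{-2}).$$

Finally, for $C_n$, $D_2$, $T$ and $I$, the convex hull of $\Gamma$ is, respectively, a regular polygon (a segment if $n=1$), the 16-cell, the 24-cell and the 600-cell. All edges then have length $\ell_G$. So $c_G=\ell_Ga_G$, and the two bounds agree. □
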